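# A constant-factor approximation for multi-period orienteering with multiple time windows and random customer locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-period orienteering problem with multiple time windows (MuPOPTW), with one depot and no mandatory customers. Profits, service times, time windows and duration limits are arbitrary but fixed in advance. Only the locations are random. They are independent, with densities bounded above and below on a square, and travel times are within a constant factor of Euclidean distances. We give a deterministic algorithm whose approximation ratio has constant expectation and an exponential tail. For $k$ time windows per customer, its running time is $2^{O(k)}$ times a polynomial. It is therefore polynomial for up to logarithmically many windows per customer, on any planning horizon. The proof shows that routes built from three elementary kinds of trips collect a constant fraction of the expected optimal profit. We also show that an approximation scheme is impossible with two windows per customer, unless NP = RP.

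**Keywords:** Orienteering; Multi-period; Multiple time windows; Route duration constraints; Probabilistic analysis

## 1. Introduction

This paper gives a performance guarantee for a planning problem faced by sales representatives. A representative selects customers for each day of a planning horizon. Each customer accepts visits only during certain time windows, and both the daily and the total working time are limited. Tricoire et al. [24] introduced this problem as the MuPOPTW. They solved the feasibility problem for a fixed route exactly and used the result inside a variable neighborhood search. For their largest MuPOPTW instances no optimal values were available, so the distance from optimality remained unknown.

We ask whether an efficient algorithm can stay within a constant factor of the optimum as the number of customers grows. In general metrics it cannot unless P = NP, even with one window per customer [13]. One could study fully random instances instead. However, opening hours are rarely uniform in time, and they may be related to the value of a customer. We therefore make no statistical assumption about windows, profits or service times, and let only the locations be random.

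For one depot and optional customers, under the assumptions of Section 2, we make three contributions:

- We give an algorithm with constant expected approximation ratio. The constant does not depend on the numbers of customers, days or windows. The running time is polynomial for $O(\log n)$ windows per customer, where $n$ is the number of customers. It is also polynomial for any number of windows if the horizon is $O(\log n)$ times the time needed to cross the region and has $O(\log n)$ days.
- We prove a structure theorem. Up to a constant factor in expectation, it suffices to use trips that have few customers, or move monotonically in one coordinate, or take place while all their customers are open.
- We show two limits. Random locations do not permit an approximation scheme unless NP = RP, and with mandatory customers feasibility remains NP-hard.

For the orienteering problem with one time window per customer (OPTW), Bansal et al. [4] obtained the ratio $O(\log^2 n)$. This was recently improved to $O(\sqrt{\log n/\log\log n})$, with a matching conditional lower bound for general metrics [13]. Chekuri and Pál [11] obtained a logarithmic ratio in quasi-polynomial time, also for multiple windows. A logarithmic ratio for the underlying submodular orienteering problem is now available in polynomial time [16]. We know of no earlier constant ratio for arbitrary windows in the plane, with random locations or otherwise, even for the OPTW.

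Probabilistic analysis of routing goes back to Beardwood et al. [7] and Karp [18]. Bramel and Simchi-Levi [10] treat vehicle routing with time windows when the customer data are identically distributed and everyone is served. Closest to our structure theorem is the work of Baslingker et al. [6]. For independent, identically distributed lattice weights, they show that the best directed path and the best unrestricted path have expected weights of the same order. There are no windows in their setting, and they estimate both quantities explicitly. We have no such estimate for arbitrary windows, so we compare the two optima directly.

Our comparison uses a variant of the spread lemma [3,14]. Its proof builds on the planting argument of Mossel et al. [19], and Park and Pham [20] proved a related weighted theorem. Controlling a curve by a square sum over scales is an idea familiar from Jones [17]. The main new ingredient is a random transformation that makes a route monotone while keeping its customer locations statistically plausible, at all profit levels at once.

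Section 2 states the model and the main theorem. Section 3 describes the algorithm, and Section 4 proves the structure theorem. Section 5 derives the guarantee and its limits. The two main lemmas are proved in Appendices A and B.

## 2. Model formulation

Let $Q=[0,1]^2$, with a depot $o\in Q$. Customer $i\in[n]=\{1,\dots,n\}$ has a location $X_i\in Q$, a profit $q_i\ge0$ and a service time $s_i\ge0$. We number the customers so that $q_1\ge\dots\ge q_n$, and write $q(S)=\sum_{i\in S}q_i$. For each day $t\in\mathscr T$, a customer has a finite, possibly empty, list of closed time windows in which service may start.

A solution has at most one route per day. The route starts and ends at $o$ within $[0,\mathscr B]$. Its starting time is free and waiting is allowed. Its duration is at most $\aleph^t$, and the durations of all routes sum to at most $\tilde\aleph$. Each customer is served at most once. We denote the maximum profit by OPT.

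For parameters $\phi,\rho\ge1$ we assume:

- **(A1)** The locations are independent. The law $P_i$ of $X_i$ has a density on $Q$ with values in $[1/\phi,\phi]$. Different customers may have different densities.
- **(A2)** Travel times are given by a metric $d$ on $Q$ with $|x-y|\le d(x,y)\le\rho|x-y|$, where $|\cdot|$ is the Euclidean norm.
- **(A3)** The depot, the metric and all other data are fixed before the locations are drawn.

Put $\Delta=2\rho$, an upper bound on every travel time. We cut each day into *slots* $[h\Delta,(h+1)\Delta)$, $h=0,\dots,\lfloor\mathscr B/\Delta\rfloor$. A slot is *critical* for a customer if it contains an endpoint of one of that customer's windows for that day. Let the integer $\kappa\ge1$ bound the number of critical slots of every customer. If each customer has at most $k\ge1$ windows in total, we may take

$$\kappa=\min\{2k,\ |\mathscr T|(\lfloor\mathscr B/\Delta\rfloor+1)\}.$$

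**Theorem 2.1.** *There are an absolute constant $C$ and a deterministic algorithm with the following properties. The algorithm runs in time $2^{O(\kappa)}$ times a polynomial in the input size and always returns a feasible solution. Under (A1)–(A3), its profit ALG satisfies*

$$\Pr\big(\mathrm{OPT}>C\phi^2\rho^2\,u\cdot\mathrm{ALG}\big)\le4e^{-u}\qquad\text{for all }u\ge1.$$

*In particular $\mathbb E[\mathrm{OPT}/\mathrm{ALG}]=O(\phi^2\rho^2)$, where $0/0=1$.*

The algorithm does not need to know the densities. For the OPTW with a closed route we have $\kappa\le2$, whatever the horizon and the window lengths. For its team version with $m$ vehicles, treating each vehicle as a day gives $\kappa\le2m$.

Profits, service times, windows and limits are rational, but travel times may be irrational. The algorithm uses exact travel times only to test whether a customer can be served alone. Otherwise it uses a rational metric between $d$ and $2d$ on the $n+1$ locations, obtained by rounding up and taking shortest paths. This metric counts towards the input size. We ignore the null event that two of these locations coincide.

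## 3. An approximation algorithm for the MuPOPTW

A *trip* is a timed tour from the depot back to the depot that serves at least one customer.

**Definition 3.1** (*simple solution*). A trip is *simple* if it is of one of the following kinds:

- a *short trip*, which serves at most $\kappa$ customers;
- a *sweep*, along which the first coordinates of the customers are strictly monotone;
- an *open trip*, in which every customer has a window containing all service starting times of the trip.

A route is simple if it is a succession of simple trips, with waiting allowed in between. A solution is simple if all its routes are.

Deleting customers preserves both feasibility and simplicity. Randomness plays no role in this section.

**Theorem 3.2.** *For every rational instance, a feasible solution whose profit is at least an absolute constant times that of the best simple solution can be found in time $2^{O(\kappa)}$ times a polynomial.*

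We scale all times to integers and prove the theorem in four steps.

### 3.1. One trip

Given a day, an interval $[s,e]$ and a set of available customers, we find a trip within $[s,e]$ that has at least $1/\alpha$ of the profit of the best simple trip there. Here $\alpha$ is an absolute constant.

Discard the customers that cannot be served alone within $[s,e]$. Round the profits down to multiples of $q_{\max}/(2n)$, where $q_{\max}$ is the largest remaining profit. This loses at most a factor 2.

For sweeps, sort the customers by first coordinate, in either direction. Dynamic programming gives the earliest completion time for each last customer and each rounded profit. This is customer selection from a fixed order, as in [23].

For short trips, use color coding [2]. One can construct $2^{O(\kappa)}\log n$ colorings with $\kappa$ colors such that every set of at most $\kappa$ customers has distinct colors in one of them. For each coloring, run the dynamic program without a fixed order, adding the set of used colors to the state.

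For open trips, enumerate an interval $[a,b]$ between two window endpoints, and keep the customers with a window containing it. Enumerate the first customer $i$ and the last customer $j$, and start service at $i$ at time $\max\{a,s+d(o,X_i)\}$. Service at $j$ must start by $b$, and the trip must end by $e$. Together these requirements bound the length of an $i$–$j$ path in the metric $d(X_u,X_v)+(s_u+s_v)/2$, $u\ne v$. This is point-to-point orienteering without windows, which has a deterministic polynomial-time constant-factor approximation for nonnegative profits [4,13].

We return the best of the trips found.

### 3.2. One route in a fixed interval

Let $[A,B]$ be an interval with integer endpoints. We use a stack procedure in the style of [5,8,12].

The stack contains trips with assigned intervals $[s'_l,e_l]$ and values $v_l>0$, for $l=1,\dots,p$, where $e_0=A\le e_1\le\dots\le e_p$. Customers on the stack are unavailable. Put $V(s)=\sum_{l:e_l>s}v_l$. An integer $e\in[e_p,B]$ *succeeds* if, for some $s\in\{e_0,\dots,e_p\}$, Section 3.1 finds a trip in $[s,e]$ with profit greater than $2V(s)$.

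**Algorithm 1.** Combining trips.

1. While $B$ succeeds, use bisection to find a successful $e$ such that either $e=e_p$ or $e-1$ fails. Push the corresponding trip, with interval $[s,e]$ and with value equal to its profit minus $V(s)$.
2. While the stack is nonempty, remove and select its top trip, say with interval $[s,e]$. Discard all remaining trips with $e_l>s$.

Bisection needs no monotonicity here, since it maintains one failing and one successful endpoint. There are at most $n$ pushes.

Let $V$ be the sum of all values pushed. The selected trips are compatible. Each has profit equal to its own value plus at least the values it discards, so their total profit is at least $V$. Each pushed trip has profit at most twice its value, so all pushed customers together have profit at most $2V$.

Consider a best simple route in $[A,B]$. Rounding its times down preserves all constraints, so we take them to be integers. Let one of its trips occupy $[s^*,e^*]$. After all pushes with $e_l\le e^*$, some integer $e'\ge e^*$ fails. Apply this failure to the largest $s\in\{e_0,\dots,e_p\}$ with $s\le s^*$. It shows that the customers of this trip that are never pushed have profit at most

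$$2\alpha V(s)=2\alpha\sum_{l:\,s^*<e_l\le e^*}v_l .$$

The intervals $(s^*,e^*]$ of different trips are disjoint. The route therefore has profit at most $(2+2\alpha)V$.

### 3.3. A free starting time

Consider a simple route of duration at most $D$. Shift it earlier until it starts at time 0 or some service starts at the opening of a window. It remains simple.

In the first case it lies in $[0,D]$. Otherwise, let customer $i$ start at the opening time $a$, and put $\delta=d(o,X_i)$. The customers before $i$ form a simple route in $[a+\delta-D,\,a+\delta]$. The remaining customers form one in $[a-\delta,\,a-\delta+D]$.

We run Algorithm 1 on all these intervals, intersected with $[0,\mathscr B]$. The best result has duration at most $D$ and approximation ratio $\alpha'=4+4\alpha$.

### 3.4. The total duration limit

Let $P^*>0$ be the best profit of a simple solution. By trying powers of two, we may assume that we know $P$ with $P\le P^*\le2P$.

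Process the days in order. On day $t$, apply Section 3.3 to the unserved customers for each limit $D=\min\{2^r,\aleph^t,\tilde\aleph\}$, $r=0,1,\dots$. Among the results with profit at least $PD/(4\alpha'\tilde\aleph)$, accept the most profitable one, if there is any.

If the accepted limits come to exceed $\tilde\aleph$ in total, stop. Return either the last route or all earlier routes, whichever is better. This is feasible and has profit at least $P/(8\alpha')$.

Otherwise return all accepted routes. Let $g_t$ be the profit accepted on day $t$. Let $D_t$ be the duration on day $t$ in the best simple solution. If $D_t>0$, one of the limits tried lies in $[D_t,2D_t]$. The customers of that route whom we never serve thus have profit at most $\alpha'g_t+PD_t/(2\tilde\aleph)$. Summing over the days gives

$$P^*\le(1+\alpha')\sum_t g_t+P/2 .$$

This proves Theorem 3.2. □

The algorithm of Theorem 2.1 returns the better of this solution and the best solution with a single customer.

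## 4. Relocating an optimal solution

Let SIM be the best profit of a simple solution when all travel times are doubled. The doubling absorbs the rounding in Section 2, so $\mathrm{ALG}\ge c\cdot\mathrm{SIM}$ for an absolute constant $c>0$.

**Theorem 4.1.** *Under (A1)–(A3), $\mathbb E\,\mathrm{OPT}\le C\phi^2\rho^2\,\mathbb E\,\mathrm{SIM}$ for an absolute constant $C$.*

We take a constant fraction of an optimal solution and move its customers to new locations, where the same visiting times give a simple solution. We then show that a fresh random instance can be coupled to agree with a constant fraction of these new locations.

### 4.1. Two lemmas

For $T\subseteq[n]$, write $Y_T=(Y_i)_{i\in T}$ and $P_T=\prod_{i\in T}P_i$. Test functions $h$ are nonnegative and measurable.

**Lemma 4.2** (*planting*). *Let $S\subseteq S^+\subseteq[n]$ be random sets with $\mathbb E q(S)\ge\frac13\mathbb E q(S^+)$, and let $Y_i\in Q$, $i\in S$, be random points. Let $C_0,\beta\ge1$. Suppose that for each $j\in[n]$ there is a random variable $K_j\ge0$ such that*

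$$\mathbb E K_j\le C_0\,\mathbb E|S^+\cap[j]| \tag{1}$$

*and, for all nonempty $T\subseteq[j]$ and all $h$,*

$$\mathbb E\big[e^{-K_j}\mathbf 1_{\{T\subseteq S\}}h(Y_T)\big]\le\beta^{|T|}\int h\,dP_T. \tag{2}$$

*Then, on an extension of the probability space, there is $\tilde X$ with law $P_{[n]}$ such that*

$$\mathbb E\,q(\{i\in S:\tilde X_i=Y_i\})\ge\frac{c_0}{\beta}\,\mathbb E q(S),$$

*where $c_0>0$ depends only on $C_0$.*

A curve can be made monotone by adding a constant drift. However, the displacement of a customer then depends on its position along the route, and hence on all the other locations. It is not clear that (2) survives. The next lemma adds noise that masks this dependence.

**Lemma 4.3** (*unfolding*). *There are an absolute constant $C_1$ and functions $H_k:(\mathbb R^2)^k\times(\mathbb R^2)^k\to[0,\infty)$ with*

$$\int H_k(x,v)\,dx\le(24\pi)^k\qquad\text{for every }v, \tag{3}$$

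*for which the following holds. Let $x:[0,L']\to\mathbb R^2$ be a 1-Lipschitz polygonal curve with $x(0)=0$. Let $\tau_1,\dots,\tau_N$ be distinct points of $(0,L')$, listed in any order. Then there is a random curve*

$$w(\tau)=\big(2\tau+z_1(\tau),\ (2+U)\tau+z_2(\tau)\big), \tag{4}$$

*where $z_1,z_2$ are 1-Lipschitz and vanish at 0, and $U$ is uniform on $[0,1]$ and independent of $(z_1,z_2)$. There are also random variables $K_m\ge0$ with $\mathbb E K_m\le C_1m$ such that, for all $m\le N$, all nonempty $T\subseteq[m]$ and all $h$,*

$$\mathbb E\big[e^{-K_m}h(w_T)\big]\le\int H_{|T|}(x_T,v)\,h(v)\,dv. \tag{5}$$

*Here $x_T=(x(\tau_i))_{i\in T}$ and $w_T=(w(\tau_i))_{i\in T}$.*

Note that (3) integrates over the old locations, whereas (5) integrates over the new ones.

### 4.2. Decomposition into strands

Choose an optimal solution measurably as a function of $X=(X_i)_{i\in[n]}$. We thin it in three steps, each time keeping the most profitable alternative.

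1. On each day, list the slots in which a service starts, and keep every third slot of the list. At least $\Delta$ time then separates the end of the last service of a kept slot from the first service of the next kept slot.
2. Join the customers of a kept slot, in their order, into a loop through $o$. Its $d$-length is at most $3\Delta$. Keep the customers on one half of the loop. Let $\tau_i\le3\rho$ be the $d$-length from $o$ to $i$ along that half.
3. Group these customers by the integer $a$ with $2^{a-1}<\tau_i\le2^a$, and keep one parity of $a$.

Each remaining group is a *strand*, and $L=2^a$ is its *scale*. The set $S^+$ of remaining customers satisfies $q(S^+)\ge\mathrm{OPT}/12$. Within a strand,

$$|X_i-o|\le\tau_i,\qquad |X_i-X_j|\le|\tau_i-\tau_j|. \tag{6}$$

**Lemma 4.4.** *Let $S\subseteq S^+$. Move its customers to points $Y_i\in Q$ such that, within each strand,*

$$|Y_i-o|\le\frac{\tau_i}{6\rho},\qquad |Y_i-Y_j|\le\frac{|\tau_i-\tau_j|}{6\rho}. \tag{7}$$

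*Then $S$ can be served at its original times, with one trip per strand, even with doubled travel times. No route duration increases.*

**Proof.** The doubled travel times are at most $\tau_i/3$ to or from the depot, and at most $|\tau_i-\tau_j|/3$ within a strand. The original schedule leaves at least $|\tau_i-\tau_j|$ time between two kept services of one slot.

If $i,j$ lie in different strands of one slot, then $\tau_i$ and $\tau_j$ differ by a factor of at least 2. Hence $(\tau_i+\tau_j)/3\le|\tau_i-\tau_j|$, and there is time to pass through the depot. For different slots we have $(\tau_i+\tau_j)/3\le\Delta$.

Finally, the original route leaves at least $\tau_i$ time between its departure and the service at $i$. It leaves at least as much between that service and its return. □

We partition $S^+$ into three sets:

- $S^{\rm open}$ contains the customers served in a slot that is not critical for them.
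- $S^{\rm short}$ contains, from each strand, the $\kappa$ remaining customers of smallest index, or all of them if there are fewer.
- $S^{\rm long}$ contains the rest.

One of these, denoted by $S$, satisfies $\mathbb E q(S)\ge\frac13\mathbb E q(S^+)$. In each case we construct locations that satisfy (7), make all trips simple, and satisfy (1) and (2) with an absolute $C_0$ and $\beta=O(\phi^2\rho^2)$.

This proves Theorem 4.1. Indeed, the customers with $\tilde X_i=Y_i$ then form a simple solution of the instance $\tilde X$ with doubled travel times, and $\tilde X$ has the same law as $X$.

### 4.3. Open and short trips

For $S=S^{\rm open}$ or $S=S^{\rm short}$, put $Y_i=o+(X_i-o)/(6\rho)$. Then (7) follows from (6). A change of variables gives (2) with $K_j=0$ and $\beta=36\rho^2\phi^2$.

For $S^{\rm short}$, every trip is short. For $S^{\rm open}$, a noncritical slot in which a customer is served lies inside one of its windows, so every trip is open.

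### 4.4. Sweeps

Let $S=S^{\rm long}$ and condition on $X$. Consider a strand of scale $L$ that meets $S$. Interpolate linearly between $x(0)=0$ and the values $x(\tau_i)=X_i-o$ of its members in $S$, and extend $x$ constantly up to $L'=3L$. By (6), this curve is 1-Lipschitz. Apply Lemma 4.3 with the members listed by increasing index, independently for the different strands.

Write $w^i=w(\tau_i)$ for the image of customer $i$. Choose signs $\sigma_1,\sigma_2$ that point from $o$ towards the farther side of $Q$ in each coordinate, and put

$$Y_i=o+\frac1{30\rho}\,(\sigma_1w^i_1,\ \sigma_2w^i_2).$$

The two slopes of $w$ lie in $[1,3]$ and $[1,4]$. Hence $w$ is 5-Lipschitz, (7) holds, and every trip is a sweep. Each coordinate of $Y_i-o$ is at most $0.4$ in absolute value, so $Y_i\in Q$.

Lemma 4.3 controls one strand. To combine the strands, we show that the points $w^i$ nearly determine the strand of each customer.

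**Tubes.** The curve of a strand is the graph of an increasing function $\psi$ with slope at most 4. Its *skeleton* is the sequence

$$k_l=\lfloor\kappa\,\psi(lL/\kappa)/L\rfloor,\qquad l=0,\dots,3\kappa.$$

It starts at 0 and has increments in $\{0,\dots,4\}$, so there are at most $5^{3\kappa}$ skeletons. The *tube* of the strand is the set of points $v$ with

$$L/2<v_1\le3L,\qquad k_l\le\kappa v_2/L\le k_l+5,\qquad\text{where }l=\lfloor\kappa v_1/L\rfloor .$$

It is determined by the scale and the skeleton, and it contains all points $w^i$ of the strand.

A fixed point $v$ lies in this tube with probability at most $60/\kappa$. To see this, condition on $z_1,z_2$. The parameter $\tau$ with $w_1(\tau)=v_1$ exceeds $L/6$. By (4), $\psi(v_1)$ is uniform on an interval of length $\tau$. Membership in the tube requires $|\psi(v_1)-v_2|\le5L/\kappa$, and the bound follows.

For $i\in S$, let $N_i\ge1$ count the strands meeting $S$ whose slot is critical for $i$ and whose tube contains $w^i$. At most three scales are compatible with a given value of $v_1$, and a slot has at most one strand of each scale. Independence of the strands gives

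$$\mathbb E[N_i\mid X]\le1+3\kappa\cdot60/\kappa=181.$$

**Guessing the strands.** Given $T$ and points $v=(v^i)_{i\in T}$, process the customers of $T$ by increasing index. For customer $i$, do one of the following, each with probability $1/2$:

- Open a new class. Guess uniformly a critical slot of $i$, a scale compatible with $v^i_1$, and a skeleton.
- Join a uniformly chosen existing class whose guessed slot is critical for $i$ and whose guessed tube contains $v^i$.

The procedure fails if a required choice is unavailable. Let $p(G\mid v)$ be the probability that it produces the partition $G$ of $T$. This function does not depend on $X$, and $\sum_Gp(G\mid v)\le1$.

Let $r_j$ be the number of strands meeting $S\cap[j]$, and put

$$K'_j=7\kappa r_j+\sum_{i\in S\cap[j]}\log(2N_i).$$

Suppose that $T\subseteq S\cap[j]$, and let $G^*$ be its partition into strands. Since $3\kappa\,5^{3\kappa}\le e^{7\kappa}$, the probability that all guesses are correct gives

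$$p\big(G^*\mid(w^i)_{i\in T}\big)\ge e^{-K'_j}. \tag{8}$$

Each strand counted by $r_j$ has $\kappa$ members in $S^{\rm short}\cap[j]$. Since $\log362<7$, we obtain $\mathbb E[K'_j\mid X]\le7|S^+\cap[j]|$.

**Verifying (1) and (2).** For each strand, take the variable $K_m$ of Lemma 4.3, where $m$ is the number of its members in $S\cap[j]$, and take 0 if $m=0$. Let $K_j$ be the sum of these variables and $K'_j$. Then (1) holds with $C_0=C_1+7$.

By (8), (5) and the independence of the strands, every nonempty $T\subseteq[j]$ satisfies

$$\mathbb E\big[e^{-K_j}\mathbf 1_{\{T\subseteq S\}}h((w^i)_{i\in T})\mid X\big]\le\int h(v)\sum_Gp(G\mid v)\prod_{A\in G}H_{|A|}\big((X_i-o)_{i\in A},v_A\big)\,dv .$$

The right side depends on $X$ only through $X_T$, whose density is at most $\phi^{|T|}$. By (3), its expectation is at most $(24\pi\phi)^{|T|}\int h(v)\,dv$.

Passing from $w^i$ to $Y_i$ costs a factor $(30\rho)^2$ per customer. Passing from Lebesgue measure on $Q$ to $P_i$ costs a factor $\phi$. Thus (2) holds with $\beta=24\pi(30\rho\phi)^2$, and Theorem 4.1 is proved. □

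## 5. Performance results

### 5.1. Proof of Theorem 2.1

Theorems 3.2 and 4.1 bound the ratio of the expectations. To bound the ratio itself, we treat the largest profits separately.

Let $F$ be the set of customers that can be served alone. The events $\{i\in F\}$ are independent, and $\mathrm{ALG}\ge q_i$ for every $i\in F$. Fix $u\ge1$. Let $j$ be the first index with $\mathbb E|F\cap[j]|\ge u$, or $j=n$ if there is none. This expectation is at most $2u$, so

$$\Pr(|F\cap[j]|>6u)\le e^{2(e-1)u-6u}\le e^{-u}.$$

Outside this event, the first $j$ customers contribute at most $6u\cdot\mathrm{ALG}$ to OPT. We are done if $j=n$ or $q_j=0$. Otherwise $F\cap[j]$ is empty with probability at most $e^{-u}$, and when it is nonempty we have $\mathrm{ALG}\ge q_j$.

Let OPT′ and SIM′ refer to the instance with customers $j+1,\dots,n$. Let $Z$ be either value divided by $q_j$. Let $Z_i$ be the same quantity with customer $i$ removed, so that $Z_i$ does not depend on $X_i$. Since customers can be deleted from a solution,

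$$0\le Z-Z_i\le1,\qquad\sum_i(Z-Z_i)\le Z.$$

For such *self-bounding* functions of independent variables, each of the events

$$Z>\mathbb EZ+\sqrt{2u\,\mathbb EZ}+2u/3,\qquad Z<\mathbb EZ-\sqrt{2u\,\mathbb EZ}$$

has probability at most $e^{-u}$ [9, Theorem 6.12]. With probability at least $1-2e^{-u}$ we therefore have

$$\mathrm{OPT}'\le2\,\mathbb E\,\mathrm{OPT}'+2uq_j,\qquad \mathbb E\,\mathrm{SIM}'\le2\,\mathrm{SIM}'+2uq_j .$$

Apply Theorem 4.1 to the smaller instance, and use $\mathrm{SIM}'\le\mathrm{SIM}\le\mathrm{ALG}/c$ and $q_j\le\mathrm{ALG}$. This gives $\mathrm{OPT}'=O(\phi^2\rho^2u)\cdot\mathrm{ALG}$. The exceptional events have total probability at most $4e^{-u}$. □

### 5.2. Limits of the guarantee

Scheduling problems embed in the model regardless of the locations. Part (a) below is essentially Spieksma's hardness result for interval selection [21].

**Proposition 5.1.** *The following hold for one day, even on instances whose feasible customer sets do not depend on the locations.*

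*(a) For some $\varepsilon>0$, approximation within $1+\varepsilon$ is NP-hard, with unit profits and at most two windows per customer.*

*(b) If customers may be mandatory, deciding feasibility is NP-hard.*

**Proof.** In both parts, the horizon and the duration limits are chosen large enough to be irrelevant.

(a) Maximum independent set in cubic graphs $(V,E)$ is APX-hard [1]. Subdivide every edge twice. This raises the independence number by exactly $|E|$, which is at most six times its original value, so the hardness persists.

Mark one neighbor of every original vertex. Match each original vertex to its marked neighbor. Also match the two subdivision vertices of an edge if neither is marked. The edges outside this matching form disjoint paths.

Assign consecutive positive multiples of $2\Delta$ to the vertices along each path, skipping one multiple between paths. Create a customer for each matched pair and each unmatched vertex. Its windows are the one or two assigned time points, and its service time is $3\Delta$. Two time points conflict exactly when they are adjacent on a path. Solutions thus correspond to independent sets.

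(b) Nonpreemptive single-machine feasibility with integer release times $r_i\ge0$, processing times $p_i\ge1$ and deadlines $b_i$ is NP-hard [15]. Put $N=(n+1)\Delta$. Give customer $i$ the service time $Np_i-\Delta$ and the window $[\Delta+Nr_i,\ \Delta+N(b_i-p_i)]$.

A feasible schedule gives a feasible route. Conversely, number the customers along a feasible route. For $i\le j$ we obtain

$$r_i+p_i+\dots+p_j\le b_j+n\Delta/N.$$

By integrality the last term can be dropped. The earliest-start schedule in this order is therefore feasible. □

## 6. Conclusion

With one depot and optional customers, independent locations of bounded density ratio in a square suffice for a constant expected approximation ratio, provided travel times are comparable to Euclidean distances. No statistical assumption on windows, profits or service times is needed.

The constant produced by the proof is very large, and we make no claim about practical performance. The running time is exponential in $\kappa$, only because of the short trips in Section 3.1. Removing this dependence, and allowing routes between distinct depots with little spare time, remain open.

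## Appendix A. Details on unfolding

We prove Lemma 4.3. For a function $f$ and an interval $I=[a,b]$, write $f_I=(f(b)-f(a))/|I|$ for the average slope.

### A.1. The kernel

A *knockout scheme* on $k$ ordered items is a full binary tree with these items as its leaves, in order, together with a choice of the advancing side at each internal node. There are at most $8^k$ schemes. Every item $g$, except the overall winner, loses to a unique item $\chi(g)$. These links form a tree rooted at the winner.

Let $x,v\in(\mathbb R^2)^k$. Put $H_k(x,v)=0$ unless the points of $v$ have distinct positive first coordinates. Otherwise order both tuples by these coordinates and prepend the origin to each. For each of the $k$ gaps $g$ between consecutive points, let $\Delta x_g$ and $\Delta v_g$ be the increments, and put

$$a_g=(\Delta v_g)_1,\qquad b_g=(\Delta v_g)_2/a_g,\qquad c_g=\Delta x_g/a_g.$$

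Given a scheme, define for each loser

$$e_g=|b_g-b_{\chi(g)}|,\qquad \delta_g=\max\{e_g,\ |c_g-c_{\chi(g)}|\}.$$

For the winner, put $e_g=1$ and $\delta_g=\max\{1,|c_g|\}$. Set

$$H_k(x,v)=\sum_{\text{schemes}}\ \prod_g\frac{e_g}{a_g^2\,\delta_g^3},$$

where a term with some $e_g=0$ is zero.

Fix $v$. Changing variables from $x$ to $(c_g)$ cancels the factors $a_g^2$. Passing to the differences along the links has Jacobian 1. Finally, for every $e>0$,

$$\int_{\mathbb R^2}\frac{e\,du}{\max\{e,|u|\}^3}=3\pi .$$

This proves (3).

### A.2. Construction of the noise

Starting from $[0,L']$, insert $\tau_1,\dots,\tau_N$ in this order, each time splitting the interval that contains the new point. This gives a binary tree $\mathcal H$ of intervals. Let $\mathcal H_m$ be the tree after $m$ insertions. It has $m+1$ leaves and $2m$ non-root nodes. The parent of $J$ is denoted by $J^+$.

For $r\in\{1,2\}$ and $\ell\ge1$, take variables $\omega^{r,\ell}$ uniform on $[0,2\pi)$ and $\gamma_J^{r,\ell}$, $J\in\mathcal H$, uniform on $[-1,1]$. All of them and $U$ are independent. Given $\theta\in[0,1]^{\mathcal H}$, define $z_r(0)=0$ and, almost everywhere,

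$$z_r'(\tau)=\sum_{\ell\ge1}2^{-\ell}\cos\Big(\omega^{r,\ell}+\frac12\sum_{J\ni\tau}\theta_J\gamma_J^{r,\ell}\Big).$$

Then $z_r$ is 1-Lipschitz, and $F=(x,z_1,z_2)$ satisfies $|F'|^2\le3$.

The amplitudes $\theta$ must dominate the slope changes of $x$ and also those of the noise itself. We therefore require

$$\theta_{\rm root}=1,\qquad\theta_J=\max\Big\{\frac{\theta_{J^+}}2,\ \frac14\big(\mathbb E|F_J-F_{J^+}|^2\big)^{1/2}\Big\}. \tag{9}$$

The right sides define a continuous map from $[0,1]^{\mathcal H}$ to itself. Brouwer's theorem gives a solution, and all its entries are positive. We take the lexicographically smallest one, which depends measurably on the data.

Average slopes form a martingale along the tree. By orthogonality,

$$\sum_{J\subsetneq I}|J|\,|F_J-F_{J^+}|^2\le3|I|\qquad(I\in\mathcal H).$$

For $\Theta=\sum_{J\subsetneq I}|J|\theta_J^2$, equation (9) then gives $\Theta\le(|I|+\Theta)/4+3|I|/16$. Hence

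$$\sum_{J\subsetneq I}|J|\theta_J^2\le|I|. \tag{10}$$

### A.3. A density bound

Fix $r$ and $\ell$, and omit them from the notation. For a node $I$, define

$$M_I=\frac1{|I|}\int_I\exp\Big(\frac{\mathrm i}2\sum_{J\subsetneq I,\ J\ni\tau}\theta_J\gamma_J\Big)\,d\tau .$$

The average over $I$ of the corresponding cosine is $|M_I|\cos(\zeta_I+\theta_I\gamma_I/2)$. Here $\zeta_I$ is the sum of $\omega$, $\arg M_I$ and the terms of the strict ancestors of $I$. It is uniform modulo $2\pi$ and independent of $M_I$.

Call $\ell$ *good* for $(I,r)$ if $|M_I|\ge1/2$ and $\zeta_I\bmod\pi\in[\pi/4,3\pi/4]$. By (10) and $1-\cos u\le u^2/2$, we have $\mathbb E(1-\operatorname{Re}M_I)\le1/24$. Markov's inequality shows that $\ell$ is good with probability at least $11/24$. These events are independent for different $\ell$. The first good index $\ell_r(I)$ therefore has mean at most 3.

For a good index, the average cosine is a monotone function of $\gamma_I\in[-1,1]$. Its derivative is at least $\theta_I/16$ in absolute value, because $\sin(\pi/4-1/2)>1/4$.

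Fix $m\ge1$. Let $\mathcal F_m$ be generated by all the random variables except the $\gamma_J^{r,\ell}$ of the leaves $J$ of $\mathcal H_m$. For these leaves, $\ell_r(J)$ is $\mathcal F_m$-measurable. Given $\mathcal F_m$, the increments of $z_1$ and $z_2$ over the leaves are all independent. The increment of $z_r$ over $J$ has density at most

$$\frac{2^{\ell_r(J)+3}}{\theta_J|J|},$$

since one of its independent summands does. Put

$$\Gamma_m=\prod_{J\text{ leaf of }\mathcal H_m}\ \prod_{r=1}^2 2^{\ell_r(J)+3}.$$

Then $\mathbb E\log\Gamma_m=O(m)$.

Let $\emptyset\ne T\subseteq[m]$. The points $0$ and $\tau_i$, $i\in T$, bound $|T|$ consecutive gaps. Each gap $g$ is a union of leaves of $\mathcal H_m$. Define the deterministic number

$$\nu_g=\max_{J\subseteq g,\ J\text{ leaf of }\mathcal H_m}\frac{\theta_J|J|}{|g|}\in(0,1],$$

and let $J(g)$ attain the maximum. Using the leaf $J(g)$ in each gap, we conclude that, given $\mathcal F_m$,

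$$w_T\text{ has density at most }\ \Gamma_m\prod_g(\nu_g|g|)^{-2}. \tag{11}$$

We now evaluate the quantities of Section A.1 at $(x_T,w_T)$. Since $w_1$ is increasing, the two notions of gap agree, and

$$a_g\le3|g|,\qquad b_g=\frac{2+U+(z_2)_g}{2+(z_1)_g},\qquad c_g=\frac{x_g}{2+(z_1)_g}.$$

Both $b_g$ and $c_g$ are 5-Lipschitz functions of $F_g$, and $|c_g|\le1$. Thus

$$\delta_g\le5|F_g-F_{\chi(g)}|\ \text{ for a loser},\qquad\delta_g=1\ \text{ for the winner}. \tag{12}$$

### A.4. A lower bound for the $e_g$

Let $R_m$ be the maximum of 1 and all products $\prod_g\nu_g/e_g$, over nonempty $T\subseteq[m]$ and all schemes.

Condition on $\mathcal F_m$ and $z_1$. The $b_g$ are then independent, with densities at most $3\cdot2^{\ell_2(J(g))+3}/\nu_g$. A real variable $b$ with density at most $D$ satisfies $\mathbb E|b-u|^{-1/2}\le\sqrt{8D}$ for every $u$. Integrate each $b_g$ before $b_{\chi(g)}$. For fixed $T$ and a fixed scheme, this gives

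$$\mathbb E\Big[\prod_g(\nu_g/e_g)^{1/2}\ \Big|\ \mathcal F_m\Big]\le(24^m\Gamma_m)^{1/2}.$$

The maximum defining $R_m$ has at most $16^m$ terms. Hence $\mathbb E[R_m^{1/2}\mid\mathcal F_m]\le16^m(24^m\Gamma_m)^{1/2}$. Jensen's inequality yields $\mathbb E\log R_m=O(m)$.

### A.5. An upper bound for the $\delta_g$

For a non-root node $J$, put $\lambda_J=\max\{1,|F_J-F_{J^+}|/\theta_J\}$. By (9), $\mathbb E\lambda_J\le5$. For a set $\mathcal P$ of non-root nodes, put $\Lambda(\mathcal P)=\prod_{J\in\mathcal P}2\lambda_J$. Let $\Lambda_m$ be this product over all non-root nodes of $\mathcal H_m$, and let $A_m=60^m\Lambda_m^3$. Then $\mathbb E\log A_m=O(m)$.

**Lemma A.1.** *For every outcome and every nonempty $T\subseteq[m]$, some scheme satisfies $\prod_g\delta_g\le A_m\prod_g\nu_g$.*

**Proof.** We work in $\mathcal H_m$. Let $B$ be an ancestor of a leaf $J$, and let $\mathcal P$ be the path from $J$ up to, but excluding, $B$. By (9), $\theta$ at most doubles at each upward step. Summing the slope changes along the path gives

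$$|F_J-F_B|\le\theta_J\Lambda(\mathcal P). \tag{13}$$

Suppose that the gap $g$ has $n_g$ leaves, and let $I(g)$ be a longest one. Then $\theta_{I(g)}\le n_g\nu_g$. Let $\mathcal U_g$ be the set of nodes that contain some but not all leaves of $g$. A node belongs to $\mathcal U_g$ for at most two gaps, because such a gap has an endpoint of the node in its interior.

For a leaf $J\subseteq g$, apply (13) at the lowest common ancestor of $J$ and $I(g)$. This gives $|F_J-F_{I(g)}|\le(\theta_J+\theta_{I(g)})\Lambda(\mathcal U_g)$. Averaging with the weights $|J|/|g|$, we obtain

$$|F_g-F_{I(g)}|\le2n_g\nu_g\Lambda(\mathcal U_g). \tag{14}$$

Now place each gap $g$ at its leaf $I(g)$ and move the gaps up the tree. When two gaps meet at a node $B$, the one with the smaller value of $|F_g-F_B|$ advances, with ties broken arbitrarily. This defines a knockout scheme. Let $\mathcal P_g$ be the set of nodes from which $g$ moves upward. These sets are disjoint.

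If $g$ loses at $B$, then (12), (13) and (14) give

$$\delta_g\le10|F_g-F_B|\le30\,n_g\nu_g\,\Lambda(\mathcal U_g)\Lambda(\mathcal P_g).$$

The final bound also holds for the winner, since

$$\delta_g=1=\theta_{\rm root}\le2^{|\mathcal P_g|}\theta_{I(g)}\le n_g\nu_g\Lambda(\mathcal P_g).$$

Multiply over all gaps. Each node occurs in at most three of the sets $\mathcal U_g,\mathcal P_g$. Also $\sum_gn_g\le m$, so $\prod_gn_g\le2^m$. □

### A.6. Completion of the proof

Put $K_m=\log(9^m\,\Gamma_mR_mA_m^3)$. This variable is nonnegative, does not depend on $T$, and has expectation at most $C_1m$ for an absolute constant $C_1$.

For the scheme of Lemma A.1,

$$\prod_g(\nu_g|g|)^{-2}\le9^m\prod_g\frac{\nu_g}{a_g^2\nu_g^3}\le9^mR_mA_m^3\prod_g\frac{e_g}{a_g^2\delta_g^3}.$$

Therefore, almost surely,

$$e^{-K_m}\le H_{|T|}(x_T,w_T)\ \Gamma_m^{-1}\prod_g(\nu_g|g|)^2.$$

Multiply by $h(w_T)$ and take the expectation given $\mathcal F_m$. The density bound (11) gives (5). □

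## Appendix B. Details on planting

We prove Lemma 4.2. First, on an independent event of probability $1/2$, replace $S$ and $S^+$ by the empty set and all $K_j$ by 0. This preserves the hypotheses and halves $\mathbb E q(S)$. Put

$$\varepsilon=\frac1{12(1+C_0)},\qquad M=\lceil24\beta e^{1/\varepsilon}\rceil .$$

### B.1. The coupling

For $i\in S$, choose $J_i$ independently and uniformly from $[M]$. For $i\notin S$, put $J_i=0$. Form an $n\times M$ array $Z$ with $Z_{i,J_i}=Y_i$ for $i\in S$. All other entries are fresh independent samples, with law $P_i$ in row $i$. Write $Z_{\le i}$ for the first $i$ rows.

For each $i$, use independent auxiliary randomness to draw $G_i$ from the conditional law of $J_i$ given $Z_{\le i}$. If $G_i\ne0$, replace the entry $(i,G_i)$ by a fresh sample from $P_i$. All the $G_i$ are computed from the original array. Call the new array $\tilde Z$.

The pairs $(Z_{\le i},G_i)$ and $(Z_{\le i},J_i)$ have the same law. Refreshing the entry $J_i$ would make row $i$ a sample from $P_i^M$ independent of $Z_{\le i-1}$. The same is therefore true of row $i$ of $\tilde Z$. The earlier rows of $\tilde Z$ are functions of $Z_{\le i-1}$ and their own auxiliary randomness. Hence $\tilde Z$ has the product law $\mathbb P_0=\prod_iP_i^M$.

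Let $\tilde X$ be a uniformly chosen column of $\tilde Z$, and put $\eta_i=\Pr(G_i=J_i\ne0)$. Then $\tilde X$ has law $P_{[n]}$, and

$$\mathbb E\,q(\{i\in S:\tilde X_i=Y_i\})\ge\frac1M\Big(\mathbb E q(S)-\sum_iq_i\eta_i\Big).$$

We shall prove that

$$\sum_{i\le j}\eta_i\le\frac16\,\mathbb E|S^+\cap[j]|\qquad\text{for every }j. \tag{15}$$

The profits are nonincreasing, so summation by parts then gives $\sum_iq_i\eta_i\le\frac16\mathbb E q(S^+)\le\frac12\mathbb E q(S)$. The lemma follows.

### B.2. The overlap of two samples

Fix $j$ and restrict $Z,J,S,S^+$ to the first $j$ rows. Write $K=K_j$. Draw $(J',K')$ from the conditional law of $(J,K)$ given $Z$, using fresh randomness, and let

$$O=\{i:J_i=J'_i\ne0\}.$$

We have $\eta_i=\mathbb E\sum_{a\ge1}\Pr(J_i=a\mid Z_{\le i})^2$. By Jensen's inequality, conditioning on all $j$ rows can only increase this quantity. Thus $\sum_{i\le j}\eta_i\le\mathbb E|O|$.

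For $A\subseteq[j]$, let $g_A$ be the density, with respect to $P_A$, of the measure

$$\mathbb E\big[e^{-K}\mathbf 1_{\{S=A\}}\mathbf 1_{\{Y_A\in\,\cdot\,\}}\big].$$

It exists by (2). Since $K$ is finite almost surely, the same measure without the factor $e^{-K}$ is also absolutely continuous. The law of $Z$ therefore has a density $\mathcal L$ with respect to $\mathbb P_0$. Moreover $\mathcal L\ge1/2$, because $S$ is empty with probability at least $1/2$.

If $\mathbf a$ is an index vector with support $A$, Bayes' formula gives

$$\mathbb E\big[e^{-K'}\mathbf 1_{\{J'=\mathbf a\}}\mid Z\big]=\frac{M^{-|A|}\,g_A\big((Z_{i,a_i})_{i\in A}\big)}{\mathcal L(Z)} .$$

Condition on $(S,Y,J)$ and fix a nonempty $T\subseteq S$. At most $M^{|A\setminus T|}$ vectors with support $A$ have overlap exactly $T$ with $J$. For each of them, the selected entries equal $Y_T$ on $T$ and are independent samples on $A\setminus T$. Hence, almost surely,

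$$\mathbb E\big[e^{-K'}\mathbf 1_{\{O=T\}}\mid S,Y,J\big]\le2M^{-|T|}\sum_{A\supseteq T}\int g_A(Y_T,y)\,dP_{A\setminus T}(y)\le2\Big(\frac\beta M\Big)^{|T|}. \tag{16}$$

The last inequality is (2), written for densities.

On the event $|O|>\varepsilon(|S|+K')$ we have $1\le e^{|O|/\varepsilon-|S|-K'}$. Put $\xi=e^{1/\varepsilon}\beta/M\le1/24$. By (16), this event contributes to $\mathbb E|O|$ at most

$$2\,\mathbb E\Big[e^{-|S|}\sum_{T\subseteq S}|T|\,\xi^{|T|}\Big]=2\,\mathbb E\big[e^{-|S|}\,|S|\,\xi(1+\xi)^{|S|-1}\big]\le2\xi\,\mathbb E|S|.$$

The variable $K'$ has the same law as $K$. Using (1), we conclude that

$$\mathbb E|O|\le\big(\varepsilon(1+C_0)+2\xi\big)\,\mathbb E|S^+|\le\frac16\,\mathbb E|S^+|.$$

This proves (15). □
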